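# Sampling with Particle Objectives: A Sharp Lower Bound and the Optimality of Mollified Interaction Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Many samplers for unnormalized densities place particles by minimizing an objective built from the density and its derivatives at those particles. We determine how many particles this approach needs. For strongly log-concave targets on $\mathbf R^n$ with condition number at most 3, every such objective, even when minimized exactly, needs $(cn/\delta)^{n/2}$ particles to estimate one coordinate of the mean within $\delta\le1$. For large $n$ and $\delta\ge e^{-n}$, the *mollified interaction energy* (MIE) with a Gaussian mollifier estimates the whole mean with $(Cn/\delta)^{n/2}$ particles. The MIE is therefore minimax optimal, and no local debiasing can improve its order of accuracy on this class. We also show that, at fixed accuracy, $n^{n/2+o(n)}$ particles make every local minimizer of the MIE accurate. Its gradient flow then reaches an accurate configuration from almost every initialization, with an explicit time bound. These last two results extend beyond log-concave targets.

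## 1 Introduction

Sampling from a density $p\propto e^{-V}$ can be posed as a finite-dimensional optimization problem: choose an objective that can be evaluated from $V$ near $N$ particles, and move the particles to minimize it. Kernel Stein discrepancy (KSD) descent (Korba et al., 2021), Stein points (Chen et al., 2018), minimum energy designs (Joseph et al., 2019) and the blob method (Carrillo et al., 2019) all have this form. So does *mollified interaction energy descent* (MIED), introduced by Li et al. (2023), whose objective uses only the values of $V$.

Li et al. prove that on a compact domain, MIE minimizers converge to the target when first $N\to\infty$ and then the bandwidth $\epsilon\to0$. They ask how accurate the minimizers are at finite $N$, and whether the bias caused by $\epsilon>0$ can be removed. Their analysis also does not show that descent finds a good configuration. Behind these questions is a more basic one: how well can *any* objective of this kind represent a target?

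We answer this question for smooth strongly log-concave targets. Every objective has worst-case error in the mean at least of order
$$\rho(n,N):=\min\{\sqrt n\,N^{-1/n},\ nN^{-2/n}\}$$
(Theorem 3.2). This holds whatever weights, derivatives or many-body interactions it uses. With $2^n$ particles, a single coordinate of the mean can still be wrong by order $\sqrt n$ standard deviations, whereas independent samples give error at most $N^{-1/2}$. The Gaussian MIE attains the rate $\rho(n,N)$ for all $N\le e^{n^2}$, with constants independent of the dimension (Theorem 3.3).

We then study the algorithm. With nearly the same number of particles at fixed accuracy, the MIE has no inaccurate local minimizers. The fraction of initializations from which its gradient flow is still inaccurate decays exponentially in time (Theorem 4.2).

## 2 Related Works

**Finite-particle guarantees.** Xu et al. (2022) bound quantization errors in maximum mean discrepancy (MMD) and KSD. Banerjee et al. (2025) prove KSD rates for Stein variational gradient descent (SVGD) that are polynomial in $n$. They also obtain Wasserstein rates $C(n)N^{-\alpha/n}$ for time-averaged measures. Teolis & de Hoop (2026) prove last-iterate consistency for a target-adapted SVGD on compact manifolds. For Gaussian mixture variational inference, Huix et al. (2024) give a descent lemma and an approximation bound for global minimizers. On the negative side, Ba et al. (2022) analyze the variance collapse of SVGD. Each of these results concerns a particular method. We know of no earlier minimax result over particle objectives.

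**Oracle lower bounds.** Deterministic algorithms need exponentially many queries to compute volumes (Elekes, 1986; Bárány & Füredi, 1987) and to integrate over various classes of smooth functions (Hinrichs et al., 2014). Randomized log-concave sampling has polynomial cost (Durmus et al., 2019). For lower bounds in that model, see Ge et al. (2020), who also perturb a Gaussian cell by cell, and Chewi et al. (2023). Query bounds do not apply to a global minimizer, which depends on $V$ everywhere. Our argument is closer in spirit to Stockmeyer's (1985) relativized lower bound for approximate counting with an NP oracle. The hard potentials use the regularization of Lasry & Lions (1986).

**Landscapes of interaction energies.** Logarajah et al. (2026) show that local minima of the weighted Gaussian MMD in one dimension are accurate when there are enough particles. Laplacian and heat-flow tests of local minimality appear in Balagué et al. (2013) and Boufadène & Vialard (2023). Our passage from such a test to an entropy bound adapts the idea of the HSI inequality (Ledoux et al., 2015). It uses infimal convolution (Bobkov et al., 2001) and simultaneous heat flow (Chen et al., 2022). Our use of Liouville's formula parallels the joint-entropy argument of Banerjee et al. (2025).

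## 3 The particle complexity of sampling by optimization

**Notation.** We write $\gamma_t$ for the density of $\mathcal N(0,t\,\mathrm{Id})$, $B(x,r)$ for an open ball, $x^{(1)}$ for the first coordinate of $x$, and $\mathsf W_2$ for the Wasserstein-2 distance. A configuration $\omega=(x_1,\dots,x_N)$ has empirical measure $\delta_\omega$. Constants $c,C$ are positive and universal unless stated otherwise.

**Setup.** For $L\ge1$, let $\mathcal V_L$ be the set of $V\in C^2(\mathbf R^n)$ with $\mathrm{Id}\preceq\nabla^2V\preceq L\,\mathrm{Id}$. The target is the probability density $p\propto e^{-V}$, with mean $m(V)$. The MIE with Gaussian mollifier is
$$\mathcal E_\epsilon(\mu):=\iint W_\epsilon\,d\mu\,d\mu,\qquad W_\epsilon(x,y):=\frac{\gamma_{\epsilon^2}(x-y)}{\sqrt{p(x)p(y)}}.$$
Its discrete version is $E_\epsilon(\omega):=\mathcal E_\epsilon(\delta_\omega)$, diagonal terms included. Neither the minimizers of $E_\epsilon$ nor $\nabla\log E_\epsilon$ depend on the normalization of $p$.

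### 3.1 Local objectives

**Definition 3.1 (local objective).** An *$N$-particle local objective* consists of a set $\mathcal A$ and two functions of $(\omega,w,V)\in(\mathbf R^n)^N\times\mathcal A\times\mathcal V_L$: an objective $F$ with values in a totally ordered set, and an estimate $\hat m$ with values in $\mathbf R^n$. We require that:

(a) $F$ and $\hat m$ are unchanged when $V$ is replaced by a potential that agrees with it on a neighborhood of $\{x_1,\dots,x_N\}$;

(b) for every $V$, the minimum of $F$ over $(\omega,w)$ is attained.

Its *error* is the supremum of $|\hat m(\omega,w,V)-m(V)|$ over $V\in\mathcal V_L$ and over global minimizers $(\omega,w)$.

No continuity, symmetry or computability is assumed. The variable $w$ can hold weights or bandwidths. Whenever their minima are attained, the definition covers MIEs with any mollifier and any treatment of the diagonal, as well as KSD with any fixed kernel. Lexicographic orders cover greedy and multistage schemes. A deterministic algorithm making $N$ local queries is also covered: assign the value 0 to its list of queries and 1 to every other list.

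### 3.2 A lower bound for every objective

**Theorem 3.2.** *Let $L\ge3$ and $n,N\ge1$. For every $N$-particle local objective there are smooth $V_+,V_-\in\mathcal V_3$ and a pair $(\omega,w)$ such that $V_+=V_-$ near $\omega$, the pair is a global minimizer for both potentials, and*
$$m(V_+)^{(1)}\ge c\,\rho(n,N),\qquad m(V_-)^{(1)}\le-c\,\rho(n,N).$$
*In particular, the error is at least $c\,\rho(n,N)$.*

The proof is in Appendix A.2. We minimize $F$ jointly over the particles and over a finite family of potentials. Any change of the optimal potential within the family and away from the particles preserves global optimality. The family is built so that such a change can push the mean in either direction.

### 3.3 Optimality of mollified interaction energies

**Theorem 3.3.** *For every $L\ge1$ there are constants $K_L,C_L$ with the following property. If $N\le e^{n^2}$, $\epsilon=K_LN^{-1/n}$ and $V\in\mathcal V_L$, then every minimizer $\omega$ of $E_\epsilon$ satisfies*
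$$\mathsf W_2(\delta_\omega,p)\le C_L\sqrt n\,N^{-1/n},\qquad\Big|\frac1N\sum_ix_i-m(V)\Big|\le C_L\,\rho(n,N).$$

We prove this in Appendix A.4. Solving the bounds of the two theorems for $N$ gives the particle complexity.

**Corollary 3.4.** *Fix $L\ge3$. For all sufficiently large $n$ and all $\delta\in[e^{-n},1]$, the least $N$ for which some local objective has error at most $\delta$ satisfies*
$$(cn/\delta)^{n/2}\le N\le(C_Ln/\delta)^{n/2}.$$
*The upper bound is achieved by the Gaussian MIE with equal weights.*

For $N\ge n^{n/2}$, the error in Theorem 3.3 has the order $n\epsilon^2$ of a smoothing bias. Any correction to the MIE that is computed from $V$ near the particles gives another local objective. By Theorem 3.2, it cannot improve this order on $\mathcal V_L$ for $L\ge3$.

**Remark 3.5 (limited randomness does not help).** Suppose the objective is drawn at random from a list of $k$ local objectives. Their lexicographically ordered tuple is a local objective with $kN$ particles, and its minimizers minimize every component. Hence, for one of the two targets in Theorem 3.2, with probability at least $1/2$ the drawn objective has a minimizer with error at least $c\rho(n,kN)$. With polynomially many particles, constant accuracy therefore requires order $n\log n$ random bits.

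## 4 Global convergence of the sampling algorithm

In continuous time, MIED is the flow
$$\dot\omega_t=-\nabla\log E_\epsilon(\omega_t)\quad\text{on }\mathbf R^{nN}.\tag{1}$$
We analyze it under assumptions that allow multimodal targets.

**Assumption 4.1.** The potential $V$ is $C^2$, and there are $L,\Lambda\ge1$, $b\ge0$ and $x_0\in\mathbf R^n$ such that:

(a) $\|\nabla^2V\|_{\rm op}\le L$;

(b) $(x-x_0)\cdot\nabla V(x)\ge|x-x_0|^2-bn$ for all $x$;

(c) $p$ satisfies the log-Sobolev inequality (LSI) with constant $\Lambda$, that is, $\mathrm{KL}(q\|p)\le\frac\Lambda2\int|\nabla\log(q/p)|^2q$ for all densities $q$.

Every $V\in\mathcal V_L$ satisfies this with $b=0$ and $\Lambda=1$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, $L\epsilon^2\le1$, and*
$$N\ge e^{30L(1+b)n}\,\epsilon^{-n-30L}.\tag{2}$$
*Call $\omega$ accurate if $\mathsf W_2(\delta_\omega,p)\le CL\Lambda\,\epsilon\sqrt{n\log(2/\epsilon)}$. For a suitable universal $C$:*

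*(a) Every critical point with $\Delta\log E_\epsilon\ge0$ is accurate. In particular, every local minimizer is accurate.*

*(b) Let $M>0$ and $T_0:=3n(N/\epsilon)^4M^2$. The initializations in $\{E_\epsilon\le M\}$ for which (1) is inaccurate at some time $t\ge T$ have Lebesgue measure at most $e^{T_0-T}\,\mathrm{vol}\{E_\epsilon\le M\}$. Hence almost every trajectory is accurate at all sufficiently large times.*

For $V\in\mathcal V_L$, take $\epsilon=e^{30L}N^{-1/(n+30L)}$. Once $L\epsilon^2\le1$, accurate configurations satisfy
$$\mathsf W_2(\delta_\omega,p)\le C_L\sqrt{\log N}\;N^{-1/(n+30L)}.$$
At fixed $L$ and fixed accuracy, $N=n^{n/2+o(n)}$ particles therefore suffice. By Corollary 3.4, no local objective has property (a) with a smaller leading exponent.

The proof is in Appendices A.3, A.5 and A.6. We write the energy as the squared $L^2$ norm of a function $\nu$ and study the density $q\propto\nu^2$. The Laplacian of the energy bounds the Fisher information of $q$. A small gradient then forces $q$ to be close to $p$ in relative entropy.

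## 5 Conclusion

Representing a well-conditioned target as the minimizer of a local objective requires $(\Theta(n/\delta))^{n/2}$ particles. This is the size of a grid with spacing of order $\sqrt{\delta/n}$ over the bulk of the target. The Gaussian MIE attains this bound, and at fixed accuracy its nonconvexity costs only a lower-order term in the exponent.

There are three limitations. First, the lower bound is a worst-case statement. It leaves room for structured targets and for methods that use much randomness, including random initialization. Second, the upper bounds concern Gaussian mollifiers on $\mathbf R^n$, with constants we have not optimized. They do not cover constrained domains or the Riesz mollifiers used in the experiments of Li et al. Third, Theorem 4.2 is in continuous time, loses a logarithmic factor, and does not give the second-order accuracy in the mean that global minimizers have.

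## A Detailed Analysis

### A.1 Preliminaries on entropy

Put $a:=\epsilon^2/2$, so that $\mathcal E_\epsilon(\mu)=\int(\gamma_a*(p^{-1/2}\mu))^2$. Except in Appendix A.2, we normalize $V$ so that $p=e^{-V}$. For a random vector, $\|\cdot\|$ denotes the $L^2$ norm, and $G$ denotes an independent standard Gaussian vector. We use four standard facts.

- **(F1)** An $\alpha$-strongly log-concave density satisfies LSI with constant $1/\alpha$. LSI with constant $\Lambda$ implies $\mathsf W_2^2(\cdot,p)\le2\Lambda\,\mathrm{KL}(\cdot\|p)$ and $\mathrm{Var}_pf\le\Lambda\int|\nabla f|^2p$. It also implies $p(f\ge\int fp+t)\le e^{-t^2/2\Lambda}$ for 1-Lipschitz $f$ (Otto & Villani, 2000; Bakry et al., 2014).
- **(F2)** Under LSI with constant $\Lambda$, we have $\mathrm{KL}(q*\gamma_t\|p*\gamma_t)\le\frac{\Lambda}{\Lambda+t}\mathrm{KL}(q\|p)$. This is the forward step in the LSI analysis of Chen et al. (2022).
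- **(F3)** A ball of radius $R$ has volume at most $(2\pi eR^2/n)^{n/2}$.
- **(F4)** If $\nabla^2V\preceq L\,\mathrm{Id}$, then $p\le(L/2\pi)^{n/2}$. This follows by integrating the quadratic upper bound on $V$.

**Lemma A.1.** *If $\|\nabla^2V\|_{\rm op}\le L$ and $\mu$ is a finitely supported probability measure, then*
$$\log\mathcal E_\epsilon(\mu)\ge\mathrm{KL}(\mu*\gamma_a\|p)-Lna/2\ge-Lna/2.\tag{3}$$
*If $p$ also satisfies LSI with constant $\Lambda$, then*
$$\mathsf W_2(\mu,p)\le\sqrt{na}+\sqrt{\Lambda\,(2\log\mathcal E_\epsilon(\mu)+Lna)}.\tag{4}$$

*Proof.* Let $X\sim\mu$ and $Z=X+\sqrt aG$, which has density $h=\mu*\gamma_a$. Then $\mathcal E_\epsilon(\mu)=\mathbb E\big[h(Z)\,\mathbb E[e^{V(X)/2}\mid Z]^2\big]$. Two applications of Jensen's inequality give $\log\mathcal E_\epsilon(\mu)\ge\mathbb E\log h(Z)+\mathbb EV(X)$. Since $\mathbb EV(Z)\le\mathbb EV(X)+Lna/2$, we obtain (3). Then (4) follows from (F1) and the triangle inequality. ∎

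### A.2 A lower bound for every objective

**Lemma A.2.** *Fix $r>0$. To every $S\subset\mathbf R^n$ one can assign $f_S\in C^\infty(\mathbf R^n)$ so that:*

*(a) $0\le f_S\le r^2$ and $\|\nabla^2f_S\|_{\rm op}\le1$;*

*(b) if $S$ and $S'$ agree on $B(x,4r)$, then $f_S=f_{S'}$ near $x$;*

*(c) for the half-spaces $\Pi_\pm=\{\pm x^{(1)}\ge r\}$, we have $f_{\Pi_\pm}(x)=h(\pm x^{(1)})$, where $-h'(t)\ge(3r/4-|t|)_+$.*

*Proof.* With $\mathrm{dist}(y,\emptyset)=\infty$, define
$$u(y)=\min\{r^2,\tfrac14\mathrm{dist}(y,S)^2\},\qquad\tilde f(x)=\sup_y\{u(y)-\tfrac12|x-y|^2\}.$$
Let $f_S$ be the convolution of $\tilde f$ with a fixed smooth radial probability density supported in $B(0,r/4)$.

Clearly $0\le\tilde f\le r^2$, and $\tilde f+|x|^2/2$ is convex. The function $u(y)-|y|^2/4$ is an infimum of concave functions, so it is concave. Hence
$$\tilde f(x)-\tfrac12|x|^2=\sup_y\{u(y)-\tfrac14|y|^2-|x-y/2|^2\}$$
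is a partial supremum of a jointly concave function, and is concave. Convolution preserves these properties, which proves (a).

The supremum defining $\tilde f(x)$ can be restricted to $|x-y|\le\sqrt2r$, and $u(y)$ depends only on $S\cap B(y,2r)$. Since $2+\sqrt2+1/4<4$, we get (b).

For $S=\Pi_+$, maximizing in one variable gives $\tilde f=(r-x^{(1)})^2/2$ for $x^{(1)}\in[0,r]$ and $\tilde f=r^2-(r+x^{(1)})^2/2$ for $x^{(1)}\in[-r,0]$. On either side of this slab $\tilde f$ is constant. Thus $-\partial_1\tilde f=(r-|x^{(1)}|)_+$, and (c) follows. ∎

*Proof of Theorem 3.2.* Let $r=\lambda\sqrt nN^{-1/n}$, where $\lambda\in(0,1)$ is a small universal constant fixed below. Put $V_S(x)=|x|^2+f_S(x)$, which belongs to $\mathcal V_3$.

**Step 1: half-spaces shift the mean.** Let $\bar m=m(V_{\Pi_+})^{(1)}$. This is the mean of a variable $t$ with density proportional to $e^{-t^2-h(t)}$. Integration by parts gives
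$$2\bar m=\mathbb E[-h'(t)]\ge\mathbb E(3r/4-|t|)_+.$$
If $r\le2$, the density is at least $\pi^{-1/2}e^{-8}$ on $[-r,r]$, so $\bar m\ge cr^2$. If $r\ge2$, then $\mathbb E|t|\le\bar m+1$ by (F1), so $3\bar m\ge3r/4-1\ge r/4$. In both cases, for a universal $c_1>0$,
$$\bar m\ge c_1\min\{r,r^2\}.\tag{5}$$

**Step 2: a common minimizer.** By (F3), any $N$ balls of radius $9r$ have total $\gamma_{1/2}$-measure at most $(162e\lambda^2)^{n/2}$. Since $162e<21^2$, we can choose $R$ so large that, for every $\omega$, the set
$$O_\omega=\bigcup_iB(x_i,9r)\ \cup\ B(0,R-4r)^c$$
has $\gamma_{1/2}$-measure at most $(21\lambda)^n$.

Partition $B(0,R)$ into finitely many cells of diameter at most $r$, each lying in $\Pi_+$, in $\Pi_-$, or outside both. Let $\mathcal S$ be the finite family of unions of cells. By Definition 3.1(b), some triple $(\omega,w,S^*)$ minimizes $F(\omega,w,V_S)$ jointly over $(\omega,w)$ and $S\in\mathcal S$.

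Define $S_\pm\in\mathcal S$ to agree with $S^*$ on the cells meeting $\bigcup_iB(x_i,4r)$, and with $\Pi_\pm$ on all other cells. Put $V_\pm=V_{S_\pm}$. By Lemma A.2(b), $V_\pm=V_{S^*}$ near $\omega$. Hence $F(\omega,w,V_\pm)$ equals the joint minimum, and $(\omega,w)$ is a global minimizer for both potentials.

**Step 3: the means stay apart.** The sets $S_+$ and $\Pi_+$ agree outside $\bigcup_iB(x_i,5r)\cup B(0,R)^c$. Therefore $f_{S_+}=f_{\Pi_+}$ outside $O_\omega$. We have
$$m(V_+)^{(1)}-\bar m=\frac{\int(x^{(1)}-\bar m)\,(e^{-f_{S_+}}-e^{-f_{\Pi_+}})\,\gamma_{1/2}}{\int e^{-f_{S_+}}\gamma_{1/2}}.$$
The denominator is at least $e^{-r^2}\ge e^{-\lambda^2n}$. The difference of exponentials is bounded in absolute value by $\min\{1,r^2\}\mathbf 1_{O_\omega}$. Cauchy–Schwarz and (5) give
$$|m(V_+)^{(1)}-\bar m|\le e^{\lambda^2n}\min\{1,r^2\}(1+\bar m)(21\lambda)^{n/2}\le\big(e^{\lambda^2}\sqrt{21\lambda}\big)^n(1+c_1^{-1})\,\bar m.$$
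For a small universal $\lambda$, this is at most $\bar m/2$ for every $n\ge1$. Thus $m(V_+)^{(1)}\ge\frac12c_1\lambda^2\rho(n,N)$. The argument for $V_-$ is symmetric. Finally, $\hat m$ takes the same value for the two potentials, so it has the claimed error for one of them. ∎

### A.3 The pair distribution of a configuration

Fix $\omega$ and write $E=E_\epsilon(\omega)$. Set
$$g_i=e^{V(x_i)/2}/N,\qquad\nu(z)=\sum_ig_i\gamma_a(z-x_i),\qquad q=\nu^2/E.$$
Let $(\mathbf i,\mathbf j,Z)$ have joint density $g_ig_j\gamma_a(z-x_i)\gamma_a(z-x_j)/E$. Put $X=x_{\mathbf i}$, $Y=x_{\mathbf j}$ and $D=X-Y$. Then:

- $Z$ has density $q$;
- $(\mathbf i,\mathbf j)$ has the symmetric law $\pi_{ij}=W_\epsilon(x_i,x_j)/(N^2E)$, with marginal $\pi_i$;
- given $(\mathbf i,\mathbf j)$, the law of $Z$ is $\mathcal N(\frac{X+Y}2,\frac a2\mathrm{Id})$.

The $\pi_{ij}$ are the softmax weights in the MIED update. We define the repulsive force $v_i$, the residual force $\zeta_i$, the diagonal mass $\theta$ and the Fisher information $\mathcal I$ by
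$$v_i=\frac{\mathbb E[D\mid\mathbf i=i]}a,\qquad\zeta_i=\nabla V(x_i)-v_i,\qquad\theta=\sum_i\pi_{ii},\qquad\mathcal I=\|\nabla\log q(Z)\|^2.$$

**Lemma A.3.** *Suppose $\|\nabla^2V\|_{\rm op}\le L$ and $L\epsilon^2\le1$. Then:*

*(a) $\nabla_{x_i}\log E=\pi_i\zeta_i$ and $\pi_i\ge1/(N^2E)$. Hence $|\zeta_i|\le N^2|\nabla E|$.*

*(b) The vector $\sigma=\nabla\log q(Z)+v_{\mathbf i}$ satisfies $\mathbb E[\sigma\mid\mathbf i]=0$ and $\|\sigma\|^2+\|v_{\mathbf i}\|^2=\mathcal I$. Moreover, $\|Z-X\|^2\le na$.*

*(c) $\Delta\log E\le-\mathcal I/4+2\|\zeta_{\mathbf i}\|^2+n\theta/a+Ln$.*

*(d) $\log E\le\mathrm{KL}(q\|p)+\mathbb E[V(X)-V(Z)]$.*

*Proof.* (a) The gradient formula follows by differentiation. By (F4), $\pi_i\ge\pi_{ii}\ge(L\epsilon^2)^{-n/2}/(N^2E)$.

(b) Given $\mathbf i=i$, the density of $Z$ is proportional to $\gamma_a(z-x_i)\nu(z)$. Integration by parts gives
$$\mathbb E[\nabla\log\nu(Z)\mid\mathbf i]=\mathbb E[Z-X\mid\mathbf i]/a=-v_{\mathbf i}/2.$$
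This proves both claims about $\sigma$. Next,
$$\mathcal I=\frac4E\int|\nabla\nu|^2=-\frac4E\sum_{i,j}g_ig_j\Delta\gamma_{2a}(x_i-x_j)=\frac{2n}a-\frac{\|D\|^2}{a^2}.\tag{6}$$
Thus $\|D\|^2\le2na$, and $\|Z-X\|^2=\|D\|^2/4+na/2\le na$.

(c) Differentiating the diagonal and off-diagonal terms separately gives
$$\frac{\Delta E}E=\frac12\Big\|\nabla V(X)-\frac Da\Big\|^2+\frac12\mathbb E\big[|\nabla V(X)|^2\mathbf 1_{\mathbf i=\mathbf j}\big]-\frac{n(1-\theta)}a+\mathbb E\Delta V(X).$$
The first squared norm equals $\|D\|^2/a^2-\|v_{\mathbf i}\|^2+\|\zeta_{\mathbf i}\|^2$. Dropping the indicator and using (6), we get
$$\Delta\log E\le\frac{\Delta E}E\le-\frac{\mathcal I}2+\|\zeta_{\mathbf i}\|^2+\mathbb E[v_{\mathbf i}\cdot\zeta_{\mathbf i}]+\frac{n\theta}a+Ln.$$
By (b), $\mathbb E[v_{\mathbf i}\cdot\zeta_{\mathbf i}]\le\mathcal I/4+\|\zeta_{\mathbf i}\|^2$.

(d) The law of $(\mathbf i,Z)$ has density $e^{V(x_i)/2}\sqrt{q(z)/E}$ with respect to the probability law $N^{-1}\gamma_a(z-x_i)$. The corresponding relative entropy is nonnegative, so $\log E\le\mathbb EV(X)+\mathbb E\log q(Z)$. ∎

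The diagonal mass could be large if a few particles sat where $p$ is very small. The next lemma rules this out near critical points.

**Lemma A.4.** *Suppose Assumption 4.1(a,b) holds, $\epsilon\le1$, and $|\zeta_i|\le1$ for all $i$. Then*
$$\theta^{1+14L}\le\frac{e^{30L(1+b)n}}{N\epsilon^nE}.$$

*Proof.* Translate so that $x_0=0$. For any real numbers $h_i$,
$$\sum_{i,j}h_ih_j\gamma_{2a}\big((1-a)x_i-x_j\big)\le(1-a)^{-n/2}\sum_{i,j}h_ih_j\gamma_{2a}(x_i-x_j).\tag{7}$$
To see this, apply Cauchy–Schwarz for the positive definite kernel $\gamma_{2a}$. Then note that $\gamma_{2a}((1-a)x)=(1-a)^{-n}\gamma_{2a/(1-a)^2}(x)$, and that the Fourier transform of $\gamma_t$ decreases in $t$.

Let $\Psi(s)=\log\mathbb Ee^{s|X|^2}$ and $\beta=1/14$. Take $h_i=g_ie^{\beta|x_i|^2/2}$ in (7) and divide by $E$. Since $a\le1/2$ and $X,Y$ have the same law,
$$\mathbb E\exp\Big(\frac\beta2(|X|^2+|Y|^2)+\frac12X\cdot D-\frac a4|X|^2\Big)\le e^{na+\Psi(\beta)}.$$
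We have $|Y|^2\ge|X|^2-2X\cdot D$ and
$$x_i\cdot v_i\ge|x_i|^2-bn-|x_i|\ge\tfrac34|x_i|^2-(1+b)n.$$
So, conditionally on $\mathbf i$, the exponent has mean at least $\beta(1+a)|X|^2-\frac37a(1+b)n$. Conditional Jensen yields
$$\Psi(\beta+a\beta)-\Psi(\beta)\le2a(1+b)n.$$
Since $\Psi$ is convex and $\Psi(0)=0$, it follows that $\Psi(\beta)\le2(1+b)n$.

Next we bound $V$ from above. A minimizer $x_*$ of $V$ satisfies $|x_*|^2\le bn$. The identity $\int x\cdot\nabla V\,p=n$ gives $\int|x|^2p\le(1+b)n$. Gaussians maximize entropy at a given second moment, so
$$V(x_*)\le\int Vp\le\tfrac n2\log\big(2\pi e(1+b)\big).$$
Together with $V(x)\le V(x_*)+L|x|^2+Lbn$, this gives
$$\sum_i\pi_{ii}e^{-L|x_i|^2}\le\frac{e^{2L(1+b)n}}{N\epsilon^nE}.$$
Finally, Hölder's inequality gives
$$\theta^{1+14L}\le\Big(\sum_i\pi_{ii}e^{\beta|x_i|^2}\Big)^{14L}\sum_i\pi_{ii}e^{-L|x_i|^2},$$
and the first factor is at most $e^{14L\Psi(\beta)}\le e^{28L(1+b)n}$. ∎

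### A.4 Optimality of mollified interaction energies

*Proof of Theorem 3.3.* In this proof $C$ may depend on $L$, and $K=K_L$ is sufficiently large. Translate so that $V$ is minimal at 0. The diagonal terms make $E_\epsilon$ coercive, so a minimizer $\omega$ exists. Write $\mu=\delta_\omega$ and $\eta=n\epsilon^2$. Since $N\le e^{n^2}$, we have $\eta\ge e^{-2n}$.

**Step 1: the Wasserstein bound.** Let $\Omega=B(0,4\sqrt n)$, and let $p_\Omega$ be $p$ conditioned on $\Omega$. Since $\int|x|^2p\le n$, (F1) and (F3) give
$$p(\Omega^c)\le e^{-4n},\qquad\gamma_{2a}(0)\,\mathrm{vol}(\Omega)/N\le(4\sqrt e/K)^n\le e^{-4n}.\tag{8}$$
Young's inequality gives $\mathcal E_\epsilon(p_\Omega)\le1/p(\Omega)$. Comparing $\omega$ with $N$ independent draws from $p_\Omega$, we find
$$E\le\frac{1+e^{-4n}}{1-e^{-4n}}\le1+\eta.$$
By (4), $\mathsf W_2(\mu,p)\le C\sqrt\eta$. This proves the first claim, and also the second when $\eta\ge1/L$.

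From now on assume $\eta<1/L$. We must bound the error in the mean by $C\eta$. By (3), $E\ge e^{-L\eta/4}\ge1/2$. At a minimizer all $\zeta_i$ vanish, so Lemma A.4 gives $\theta^{1+14L}\le2(e^{30L}/K)^n$. For large $K$, we therefore have $\theta\le e^{-4n}\le\eta^2$.

**Step 2: relocating one particle.** Put
$$U(x)=\int W_\epsilon(x,y)\,d\mu(y),\qquad s(x)=\frac{W_\epsilon(x,x)}{2N}.$$
Moving $x_i$ to $x$ cannot lower the energy. Hence
$$U(x_i)-s(x_i)\le U(x)+s(x)\qquad\text{for all }i,x.\tag{9}$$
By Cauchy–Schwarz, $\int U\,dp_\Omega\le\sqrt{E\,\mathcal E_\epsilon(p_\Omega)}\le1+\eta$. Also $\int s\,dp_\Omega\le e^{-4n}$ by (8), and $\int s\,d\mu=\theta E/2$. Integrating (9) in $x$ against $p_\Omega$, or averaging it over $i$, gives respectively
$$U(x_i)\le1+2\eta+s(x_i),\qquad U(x)\ge1-C\eta-s(x).\tag{10}$$
Since $U(x_i)\ge2s(x_i)$, we get $s(x_i)\le3$. This has two consequences. First, $\int s^2d\mu\le C\eta^2$. Second, $p(x_i)\ge(2\pi K^2)^{-n/2}/6$, so (F4) gives
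$$|\nabla V(x_i)|^2\le2L\,(V(x_i)-V(0))\le Cn.\tag{11}$$

**Step 3: an upper bound for a positive test function.** For a unit vector $u$, let
$$\chi(x)=\psi\big(u\cdot(x-m(V))\big),\qquad\psi(t)=\log(1+e^t).$$
We have $0<\psi''\le\psi'\le\min\{1,\psi\}$, so $\|\nabla^2\log\chi\|_{\rm op}\le1$. By (F1) and Step 1, both $\int\chi^2p$ and $\int\chi^2d\mu$ are at most $C$. Write $\mu(\chi)$ and $p(\chi)$ for the two integrals of $\chi$.

Apply (3) to the measure $\chi\mu/\mu(\chi)$ and the target $\chi p/p(\chi)$, whose potential has Hessian bounded by $L+1$. This gives
$$e^{-C\eta}\frac{\mu(\chi)^2}{p(\chi)}\le\iint\sqrt{\chi(x)\chi(y)}\,W_\epsilon\,d\mu\,d\mu\le\int\chi U\,d\mu\le\mu(\chi)+C\eta.$$
The last step uses (10) and Cauchy–Schwarz for $\int\chi s\,d\mu$. If $\mu(\chi)>p(\chi)$, multiply through by $p(\chi)/\mu(\chi)$. In either case we conclude that $\mu(\chi)\le p(\chi)+C\eta$.

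**Step 4: the reverse bound.** By (8), $\int_{\Omega^c}\chi p\le Ce^{-2n}$ and $\int_\Omega\chi sp\le C\sqrt n\,e^{-4n}$. Since $U\ge0$, the second inequality in (10) gives
$$\int\chi Up\ge p(\chi)-C\eta.$$
On the other hand, convexity of $V$ and completion of the square give
$$\int\chi Up=\frac1N\sum_i\int\chi(x)\gamma_{2a}(x-x_i)e^{(V(x_i)-V(x))/2}dx\le\frac1N\sum_ie^{a|\nabla V(x_i)|^2/4}\,\mathbb E\chi\big(x_i-a\nabla V(x_i)+\epsilon G\big).$$
By (11) and the bounds on $\psi',\psi''$, the right side is at most $e^{C\eta}(\mu(\chi)+C\eta)$.

Thus $|\mu(\chi)-p(\chi)|\le C\eta$. Apply this to $u$ and $-u$, and use $\psi(t)-\psi(-t)=t$. We obtain $|u\cdot(\int x\,d\mu-m(V))|\le C\eta$ for every unit vector $u$. ∎

### A.5 From Fisher information to entropy

**Proposition A.5.** *Suppose Assumption 4.1(a,c) holds, $L\epsilon^2\le1$, and $|\zeta_i|\le\epsilon$ for all $i$. Put $A=a(\mathcal I+Ln)$. Then*
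$$\log E\le CL\Lambda A\log(2/\epsilon).$$

*Proof.* By smoothness and Lemma A.3(b),
$$\mathbb E[V(X)-V(Z)]\le\tfrac a2\mathbb E[(v_{\mathbf i}+\zeta_{\mathbf i})\cdot v_{\mathbf i}]+\tfrac12Lna\le A.$$
By Lemma A.3(d), it remains to bound $\mathrm{KL}(q\|p)$. We start from the decomposition
$$\nabla\log(q/p)(Z)=\sigma+\tau,\qquad\tau=\nabla V(Z)-v_{\mathbf i},\qquad\|\tau\|\le L\sqrt{na}+\epsilon\le3L\sqrt{na}.\tag{12}$$

**Step 1: heat flow.** Let $Z_t=Z+B_t$, where $B$ is an independent Brownian motion. Put
$$q_t=q*\gamma_t,\qquad p_t=p*\gamma_t,\qquad H_t=\mathrm{KL}(q_t\|p_t),\qquad Q_t=H_0-H_t.$$
For $s<t$, let $q_{s|t}$ and $p_{s|t}$ be the random densities proportional to $q_s(\cdot)\gamma_{t-s}(Z_t-\cdot)$ and $p_s(\cdot)\gamma_{t-s}(Z_t-\cdot)$. The chain rule for relative entropy reads
$$H_s-H_t=\mathbb E\,\mathrm{KL}(q_{s|t}\|p_{s|t}).\tag{13}$$
All expectations below are finite, because $q$ is a finite Gaussian mixture and the log-densities have gradients of at most linear growth.

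For $t\le1/(2L)$, the density $p_{0|t}$ is $1/(2t)$-strongly log-concave. The identity $\nabla^2\log p_t(Z_t)=t^{-2}\mathrm{Cov}(p_{0|t})-t^{-1}\mathrm{Id}$ and its analogue for $q$ then give
$$\nabla^2\log p_t\preceq t^{-1}\mathrm{Id},\qquad\nabla^2\log q_t\succeq-t^{-1}\mathrm{Id}.\tag{14}$$
Since $a\le1/(2L)$, the LSI for $p_{0|a}$ together with (12) and (13) gives
$$Q_a\le a\|\sigma+\tau\|^2\le9A.\tag{15}$$
In the next two steps, fix $t\in[a,1/(2L)]$ and put $t'=10t/9$.

**Step 2: a Lipschitz field detects the loss of entropy.** Let $u=\log(q_t/p_t)$, so that $\nabla^2u\succeq-(2/t)\mathrm{Id}$ by (14). Define
$$u_*(z)=\min_y\{u(y)+\tfrac2t|z-y|^2\},\qquad\xi(z)=\tfrac4t\,(z-y(z)),$$
where $y(z)$ is the unique minimizer. The map $z\mapsto y(z)$ inverts $y\mapsto y+\frac t4\nabla u(y)$. Its Jacobian is therefore symmetric with eigenvalues in $(0,2]$, and $\xi$ is $(4/t)$-Lipschitz. The lower bound on $\nabla^2u$ also gives, pointwise,
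$$u-u_*\le\tfrac t4\nabla u\cdot\xi-\tfrac t{16}|\xi|^2.\tag{16}$$

By (14), $p_{t|t'}$ is $(8/t)$-strongly log-concave. Conditionally on $Z_{t'}$, couple $Z_t$ optimally with a variable $Z'\sim p_{t|t'}$. By (F1) and (13), $\|Z_t-Z'\|^2\le\frac t4(H_t-H_{t'})$. Conditional Jensen gives
$$\mathbb E[u(Z')\mid Z_{t'}]\le\log\int\frac{q_t}{p_t}\,p_{t|t'}=\log\frac{q_{t'}}{p_{t'}}(Z_{t'}).$$
Hence $\mathbb Eu_*(Z_t)\le H_{t'}+\frac12(H_t-H_{t'})$. Since $\mathbb Eu(Z_t)=H_t$, inequality (16) yields
$$H_t-H_{t'}\le\tfrac t2\Big(\mathbb E[\nabla u(Z_t)\cdot\xi(Z_t)]-\tfrac14\|\xi(Z_t)\|^2\Big).\tag{17}$$

**Step 3: the score is nearly orthogonal to this field.** Given $\mathbf i=i$, the law of $Z$ has density proportional to $\nu$ with respect to $\mathcal N(x_i,a\,\mathrm{Id})$. By (F1), we can construct $\tilde Z$, independently of $B$, with conditional law $\mathcal N(X,a\,\mathrm{Id})$ given $\mathbf i$ and
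$$\|Z-\tilde Z\|\le a\|\nabla\log\nu(Z)\|=\tfrac a2\sqrt{\mathcal I}.$$
Consequently,
$$\|\xi(Z_t)-\xi(\tilde Z+B_t)\|\le2a\sqrt{\mathcal I}/t.\tag{18}$$

Every scalar function $f$ of linear growth satisfies $|\nabla(f*\gamma_t)|^2\le t^{-1}f^2*\gamma_t$. We apply this to each component of $\xi$. Since $\mathbb E[\sigma\mid\mathbf i]=0$, the Gaussian Poincaré inequality, used conditionally on $\mathbf i$, gives
$$\mathbb E[\sigma\cdot\xi(\tilde Z+B_t)]=\mathbb E[\sigma\cdot(\xi*\gamma_t)(\tilde Z)]\le\sqrt{a\mathcal I/t}\,\|\xi(\tilde Z+B_t)\|.$$
Using (18) twice and $a\le t$, we obtain
$$\mathbb E[\sigma\cdot\xi(Z_t)]\le\sqrt{a\mathcal I/t}\,\|\xi(Z_t)\|+4a\mathcal I/t.\tag{19}$$

Differentiating the convolutions $q_t$ and $p_t$ gives
$$\nabla u(Z_t)=\mathbb E[\sigma+\tau\mid Z_t]+\int\nabla V\,(p_{0|t}-q_{0|t}).$$
Since $\nabla V$ is $L$-Lipschitz, (F1) and (13) bound the $L^2$ norm of the last term by $2L\sqrt{tQ_t}$. Together with (12) and (19), this shows
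$$\mathbb E[\nabla u(Z_t)\cdot\xi(Z_t)]\le\Gamma\|\xi(Z_t)\|+\frac{4a\mathcal I}t,\qquad\Gamma=\sqrt{a\mathcal I/t}+3L\sqrt{na}+2L\sqrt{tQ_t}.$$
Substituting in (17) and maximizing over $\|\xi(Z_t)\|$ gives $H_t-H_{t'}\le2a\mathcal I+t\Gamma^2/2$. Since $Lt\le1/2$, we arrive at
$$Q_{10t/9}\le(1+6L^2t^2)\,Q_t+7A.\tag{20}$$

**Step 4: summing over scales.** Let $t_k=(10/9)^ka$, and let $\ell$ be the first index with $t_\ell>1/(2L)$. Then $\ell\le C\log(2/\epsilon)$ and $\sum_{k<\ell}6L^2t_k^2\le8$. Iterating (20) from (15) gives $Q_{t_\ell}\le e^8(9+7\ell)A$. By (F2),
$$\mathrm{KL}(q\|p)=H_0\le(1+\Lambda/t_\ell)\,Q_{t_\ell}\le CL\Lambda A\log(2/\epsilon).\qquad∎$$

### A.6 Global convergence

*Proof of Theorem 4.2.* Put $\eta_*=C_0L^2\Lambda n\epsilon^2\log(2/\epsilon)$, where $C_0$ is a large universal constant. By (4), every configuration with $\log E\le\eta_*$ is accurate. We claim that
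$$\log E>\eta_*\quad\Longrightarrow\quad\Delta\log E\le-1+6n(N/\epsilon)^4|\nabla E|^2.\tag{21}$$

Suppose $\log E>\eta_*$, so that $E>1$. Let $\kappa=N^2|\nabla E|/\epsilon$. By Lemma A.3(a), $|\zeta_i|\le\kappa\epsilon$ for all $i$.

If $\kappa>1$, then Lemma A.3(c), with $\theta\le1$ and $L\le\epsilon^{-2}$, gives
$$\Delta\log E\le2\kappa^2\epsilon^2+3n\epsilon^{-2}\le-1+6n\kappa^2\epsilon^{-2}.$$
This is the conclusion of (21).

If $\kappa\le1$, then Lemma A.4 and (2) give $\theta^{1+14L}\le\epsilon^{30L}$, so $\theta\le\epsilon^2=2a$. Lemma A.3(c) becomes $\Delta\log E\le-\mathcal I/4+5Ln$. If $\Delta\log E$ exceeded $-1$, we would have $\mathcal I\le24Ln$. Proposition A.5 would then give $\log E\le\eta_*$, a contradiction. This proves (21), and part (a) follows.

For part (b), the sublevel set $\Sigma=\{E\le M\}$ is compact, because $E\ge N^{-2}\gamma_{2a}(0)e^{V(x_i)}$ for every $i$ and $V\to\infty$ at infinity. The energy decreases along (1). So the flow maps $\Phi_t$ are defined for all $t\ge0$, are injective and $C^1$, and send $\Sigma$ into itself. Moreover, $\frac d{dt}E^2=-2|\nabla E|^2$, and hence
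$$\int_0^T|\nabla E(\omega_t)|^2\,dt\le M^2/2\qquad\text{for }\omega_0\in\Sigma.$$

Let $\Sigma_T=\{\omega_0\in\Sigma:\log E(\omega_T)>\eta_*\}$. Trajectories starting in $\Sigma\setminus\Sigma_T$ are accurate at all times $t\ge T$. For trajectories starting in $\Sigma_T$, (21) applies throughout $[0,T]$. Liouville's formula then gives
$$\log\det\nabla\Phi_T(\omega_0)=-\int_0^T\Delta\log E(\omega_t)\,dt\ge T-T_0.$$
Therefore $e^{T-T_0}\,\mathrm{vol}(\Sigma_T)\le\mathrm{vol}(\Phi_T(\Sigma_T))\le\mathrm{vol}(\Sigma)$. Letting $T\to\infty$ and taking the union over integers $M$ gives the statement about almost every trajectory. ∎
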